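# From Full Records to Randomized Index: Near-Optimal Local Differential Privacy for Questions about Roughly Known Item Frequencies

Claude

*Autonomous unpublished manuscript*

## Abstract

Under local differential privacy (LDP), a user may compute anything from her whole item set and may report over many rounds. A randomized-index protocol reads one sampled bit. We ask what this restriction costs for questions about item frequencies, with i.i.d. users, arbitrary correlations among items, and $\epsilon\le1$.

It costs little when each frequency is known in advance within a constant factor and is bounded away from 1. Suppose a decision task consists of $M$ convex cases, and a fully interactive protocol solves it with $n$ users and failure probability $\delta\le1/8$. Then an adaptive one-index protocol solves it with $O\big(L^2(1+\frac{\ln M}{\ln(1/\delta)})\big)\cdot n$ users. Here $L$ is $O(\log 2n)$ and is at most the number of dyadic frequency scales. The loss is therefore constant when frequencies are bounded away from 0 and 1 and $\delta\le1/M$. Neither the $\ln M$ term nor the assumption on frequencies can be dropped.

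We also treat rare items whose frequencies may grow by unbounded factors. Capped subset counting queries verify any claimed frequency vector with the optimal number of users, up to polylogarithmic factors, provided all frequencies are at most $1/2$ and no alternative reduces a frequency by more than half.

## 1. Introduction

Ye et al. [1] proposed CRIAD, an LDP protocol that estimates how many items of a given category the users hold. A user pads her bit vector with dummies and reports the bits at random indexes. Their work suggests that sampling an index is a good way to collect set-valued data, but it treats one linear query and compares against a few specific mechanisms.

A collector usually has a more complicated question, as in the following examples.

- A retailer wants to know which of $m$ overlapping categories sells best.
- A streaming service wants to know whether some obscure title has overtaken its top title.

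Both answers depend only on item frequencies. Even so, reading one bit per user looks wasteful. A user could evaluate a function of her entire set that is tailored to the question, and the collector could return to her repeatedly.

We show that, for a broad class of questions, these abilities save few users. The proof uses the idea behind CRIAD to build hard populations.

**Example.** *There are several candidate frequency vectors, one of which is true. Each user receives the true candidate at a random index in a list of $N-1$ dummy candidates. Her item set is generated from the list, without knowledge of that index. We arrange that the item frequencies are exactly the true ones. Yet the mean of any bounded function of her set varies by only $O(1/\sqrt N)$ from one true candidate to another, in root mean square.*

Our contributions are as follows. Throughout, users are i.i.d., correlations among items are arbitrary, $\epsilon\le1$ and $\delta\le1/8$.

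- **A general protocol.** We attach a variance parameter $\Lambda$ to every task with $M$ convex cases. An adaptive one-index protocol solves any such decision task with $O(\ln(M/\delta)/(\epsilon^2\Lambda))$ users (Theorem 1).
- **A matching bound for all protocols.** If each frequency is known within a constant factor and is bounded away from 1, every fully interactive protocol needs $\Omega(\ln(1/\delta)/(\epsilon^2\Lambda L^2))$ users, where $L$ is at most the number of frequency scales (Theorem 5). Any protocol for such a task can thus be replaced by index sampling at small cost (Corollary 6).
- **Rare items.** Without that assumption, index sampling can lose a factor linear in the domain size (Theorem 7). Capped subset counting queries restore optimality, up to polylogarithmic factors, for verifying a frequency vector in $[0,1/2]^D$ against alternatives in that range which at most halve each frequency (Theorem 8).

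Section 2 defines the problem, Section 3 gives the protocol, and Section 4 proves the lower bound. Section 5 treats rare items and Section 6 evaluates the bounds on concrete tasks. Sections 7 and 8 discuss related work and conclude.

## 2. Preliminaries and Problem Definition

### 2.1 Local Differential Privacy

There are $D$ items, and user $i$ holds a record $x_i\in\{0,1\}^D$. Users have independent private coins. A user's message may depend on her record, her coins and all earlier messages, and she may speak many times. The transcript $\tau$ includes the collector's coins and output. We write the proofs for discrete transcripts; densities handle the general case.

**Definition 1.** A protocol is *$\epsilon$-LDP* if changing one record changes the probability of each transcript by a factor of at most $e^\epsilon$.

This is the fully interactive model [5]. Collecting each user's factors gives, for every possible transcript,

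$$\Pr[\tau\mid x_1,\dots,x_n]=\prod_i f_i(\tau,x_i),\qquad 0<\max_x f_i(\tau,x)\le e^\epsilon\min_x f_i(\tau,x).\tag{1}$$

Let $\rho=\tanh(\epsilon/2)$, so $\rho\ge\epsilon/3$. To *report a bit*, a user sends it with probability $\rho$ and otherwise sends a uniformly random dummy bit. This is randomized response [2], and it is $\epsilon$-LDP because $(1+\rho)/(1-\rho)=e^\epsilon$. If $Y$ is the report, then $Z=\frac12+(Y-\frac12)/\rho$ is unbiased for the bit, and $|Z-t|\le1/\rho$ for all $t\in[0,1]$.

In an *index protocol*, each user speaks once and reads a single bit of her record. The index may depend on earlier messages and on coins, but not on her record.

### 2.2 Problem Definition

Records are drawn independently from an unknown *population* $P$ on $\{0,1\}^D$. Its *frequency vector* is $\theta=\mathbb E_P[x]$. We write $P\varphi=\mathbb E_P[\varphi(x)]$.

**Definition 2.** A *task* consists of a set $\Theta\subseteq[0,1]^D$ and a nonempty set of correct answers for each $\theta\in\Theta$. A protocol *solves* it if it is correct with probability at least $1-\delta$ for every population whose frequency vector lies in $\Theta$.

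In Sections 3 and 4, $\Theta$ is a union of nonempty compact convex *cases* $\Theta_1,\dots,\Theta_M$. Two cases *conflict* if no answer is correct both at a point of one and at a point of the other. We assume that some pair conflicts. In a *decision task*, all points of a case have the same unique answer, so it suffices to find a case that does not conflict with the true one.

**Definition 3.** A distribution $\nu$ on cases is *balanced* if it is the marginal of a symmetric distribution on conflicting pairs. The *index variance* of the task is

$$\Lambda=\min_{\nu\text{ balanced}}\ \min_{\theta^a\in\Theta_a}\ \max_j\ \operatorname{Var}_{a\sim\nu}(\theta^a_j).$$

Conflicting cases are disjoint, so compactness gives $0<\Lambda\le1/4$.

**Definition 4.** For $K\ge2$, a task is *$K$-regular* if there are numbers $f_j>0$ such that

$$f_j\le\theta_j\le\min\{Kf_j,\ 1-1/K\}\qquad\text{for all }\theta\in\Theta\text{ and all }j.$$

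Item $j$ has *scale* $\ell$ if $2^{-\ell-1}<f_j\le2^{-\ell}$. If $S$ distinct scales occur, put $L=\min\{S,\log_2(1/\Lambda)\}$.

Regularity allows very rare items and skewed popularity. Every task with $\Theta\subseteq[1/K,1-1/K]^D$ is $K$-regular with $L=1$. Constants with subscript $K$ depend only on $K$.

### 2.3 Solutions from Existing Work

**Solution 1: Query coordinates.** An index protocol is a bandit algorithm with one arm per item, and near-optimal sampling rules are known in that model [12, 13].

**Solution 2: Optimize over all mechanisms.** Statistical dimensions [11] and decision-estimation coefficients [10] give upper and lower bounds for general LDP tasks.

### 2.4 Pitfalls of Existing Solutions

Bandit lower bounds do not apply to users who read their whole records. The general characterizations do apply, but they optimize over populations and functions on $2^D$ records, and they do not tell us whether one index suffices.

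The usual hard instances have independent items [4, 16], and these can be far too easy. Let the items be the points of a projective plane, each with frequency $1/2$. Ask whether the frequencies on some line have risen to $3/4$. With independent items and large $D$, a single record reveals the answer with high probability, so $O(\epsilon^{-2})$ users suffice for constant $\delta$. Section 6 shows that $\Omega(\sqrt D/\epsilon^2)$ users are needed in general.

## 3. Randomized Index for General Tasks

### 3.1 The Protocol

The protocol, Adaptive Randomized Index (ARI), keeps a weight for each case. It samples indexes on which heavily weighted conflicting cases disagree. Weighting a conflict by a product of weights is an idea of Golovin et al. [14], and choosing a least favorable point in each convex case follows [15].

**Algorithm 1 (ARI).** If some case conflicts with no other, return it. Otherwise set every $w_a=1$, and do the following for each user in turn.

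1. Let $\Psi=\sum w_aw_b$, summed over ordered conflicting pairs. Let $\nu$ be the marginal of the distribution $w_aw_b/\Psi$ on these pairs.
2. Choose a distribution $p$ on items that maximizes $\min_{\theta^a\in\Theta_a}\sum_jp_j\operatorname{Var}_{a\sim\nu}(\theta^a_j)$. Let $(\theta^a)$ attain the minimum for this $p$, and put $c=\sum_a\nu_a\theta^a$.
3. Sample $J\sim p$. The user reports bit $J$, and the collector computes $Z$.
4. For each $a$, put $d_a=\theta^a_J-c_J$ and multiply $w_a$ by $e^{s_a}$, where
$$s_a=\tfrac{\rho^2}{8}\,d_a\,(Z-c_J-d_a/2).$$

Finally, return a case of largest weight.

Unlike in CRIAD, the index is public, and deniability comes from the dummy bit. Step 2 is a convex-concave problem in $O(MD)$ variables.

### 3.2 Privacy and Utility Analysis

**Theorem 1.** *ARI is $\epsilon$-LDP. Suppose $\theta\in\Theta_{a^*}$ and*

$$n\ge\frac{16}{\rho^2\Lambda}\ln\frac{8M^2}{\delta^3}.$$

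*Then, with probability at least $1-\delta$, the returned case does not conflict with $a^*$. No regularity is needed.*

*Proof.* Each user reports one bit, which gives privacy.

Fix a round and condition on the past. Write $\langle u,v\rangle_p=\sum_jp_ju_jv_j$. Since $c_J+d_a/2\in[0,1]$, we have $|s_a|\le\rho|d_a|/8$. We use $e^t\le1+t+t^2$ for $|t|\le1$.

*The true weight stays large.* The points $\theta^a$ and $c$ jointly minimize $\sum_a\nu_a\|\theta^a-c\|_p^2$, and every $\nu_a$ is positive. Hence $\theta^{a^*}$ is a nearest point to $c$ in the convex set $\Theta_{a^*}$, and

$$\langle\theta^{a^*}-c,\ \theta-c\rangle_p\ge\|\theta^{a^*}-c\|_p^2=:R.$$

It follows that $\mathbb Es_{a^*}\ge\rho^2R/16$, while $\mathbb Es_{a^*}^2\le\rho^2R/64$. So $\mathbb Ee^{-s_{a^*}}\le1$. After all rounds $\mathbb E[1/w_{a^*}]\le1$, and therefore $w_{a^*}\ge\delta/2$ with probability at least $1-\delta/2$.

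*The conflict weight shrinks.* Put $V_J=\sum_a\nu_ad_a^2$. Since $\sum_a\nu_ad_a=0$, we have $\sum_a\nu_as_a=-\rho^2V_J/16$. The round multiplies $\Psi$ by the average of $e^{s_a+s_b}$ under the pair distribution. This average is at most

$$1+2\sum_a\nu_as_a+4\sum_a\nu_as_a^2\le1-\rho^2V_J/16.$$

The objective in Step 2 is linear in $p$ and convex in $(\theta^a)$, and $\nu$ is balanced. The minimax theorem gives $\mathbb EV_J\ge\Lambda$. After $n$ rounds,

$$\mathbb E\Psi\le M^2e^{-n\rho^2\Lambda/16}\le\delta^3/8.$$

So $\Psi<\delta^2/4$ with probability at least $1-\delta/2$.

If the returned case conflicted with $a^*$, then $\Psi\ge w_{a^*}^2$. The two events above together exclude this. ∎

## 4. Optimality via Randomized Index with Augmented Dummies

Let $\xi\sim\nu$ be finitely supported, and let $y(\xi)\in[0,1]^D$. We say that $y$ has *leakage at most $s$* if there are populations $P_\xi$ with frequency vectors $y(\xi)$ such that

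$$\operatorname{Var}_{\xi\sim\nu}(P_\xi\varphi)\le s^2\qquad\text{for every }\varphi:\{0,1\}^D\to[0,1].$$

Every $y$ has leakage at most $1/2$. Small leakage implies hardness by a standard information argument (cf. [3, 4]).

**Lemma 2.** *Suppose $y(\xi)\in\Theta$ has leakage at most $s$, and no answer is correct at $y(\xi)$ with probability more than $1/2$. Then every $\epsilon$-LDP protocol that solves the task has $n\ge\ln(1/\delta)/(54\epsilon^2s^2)$.*

*Proof.* Let $\bar P=\mathbb E_\nu P_\xi$. Compare two laws of $(\xi,\tau)$. In the first the users come from $\bar P$, and in the second from $P_\xi$.

Fix $\tau$ and put $r_i=P_\xi f_i/\bar Pf_i$. By (1), $f_i(\tau,\cdot)$ is proportional to $1+(e^\epsilon-1)\varphi$ for some $\varphi$ with values in $[0,1]$. Hence

$$\mathbb E_\nu r_i=1,\qquad r_i\ge e^{-\epsilon},\qquad\operatorname{Var}_\nu r_i\le(e^\epsilon-1)^2s^2.$$

The log-likelihood ratio of the first law to the second is $-\sum_i\ln r_i$. Since $-\ln r\le1-r+(1-r)^2/r$, their KL divergence is at most $ne^\epsilon(e^\epsilon-1)^2s^2\le9n\epsilon^2s^2$.

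Under the first law the output is independent of $\xi$, so it is wrong at $y(\xi)$ with probability at least $1/2$. Under the second it is wrong with probability at most $\delta$. By data processing, the divergence is at least $\frac12\ln(1/\delta)-\ln2\ge\frac16\ln(1/\delta)$. ∎

### 4.1 Randomized Index with Augmented Dummies

The next lemma is the main step. It turns conditions on single items into a bound for every function of the record.

**Lemma 3.** *Let $N\ge1$ be an integer. Suppose each coordinate $j$ satisfies one of the following.*

*(A) For some $\eta\in(0,1/2]$, we have $\eta\le y_j\le1-\eta$ always, and $\operatorname{Var}y_j\le\eta^3/(32N)$.*

*(B) $y_j=N\pi+v(\xi)$, where $0\le v\le2/3$, $\pi=\Pr[v>0]$ and $N\pi\le1/10$.*

*Then $y$ has leakage at most $1/(2\sqrt N)$.*

A coordinate that is identically zero satisfies (B).

*Proof.* Let $\xi_1,\dots,\xi_N$ be independent with law $\nu$. For each $j$ we construct $g_j(\xi_1,\dots,\xi_N)\in[0,1]$ with

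$$\mathbb E[g_j\mid\xi_i]=y_j(\xi_i)\qquad\text{for every }i.\tag{2}$$

*Construction.* Fix $j$ and let $\bar y=\mathbb Ey_j$. We choose events $E_i$, determined by $\xi_1,\dots,\xi_{i-1}$, with probabilities $q_i>0$. Set

$$T_0=\bar y,\qquad T_i=T_{i-1}+\frac{\mathbf 1_{E_i}}{q_i}\big(y_j(\xi_i)-\bar y\big),\qquad g_j=T_N.$$

Condition on $\xi_i$. The $i$-th increment has mean $y_j(\xi_i)-\bar y$. For $l\ne i$, the $l$-th increment has mean zero, as one sees by integrating out $\xi_l$. This proves (2). It remains to keep $g_j$ in $[0,1]$.

In case (A), take $E_i=\{|T_{i-1}-\bar y|\le\eta/2\}$, so that $q_1=1$. If $q_1,\dots,q_i\ge1/2$, orthogonality of the increments gives

$$\mathbb E(T_i-\bar y)^2=\sum_{l\le i}\frac{\operatorname{Var}y_j}{q_l}\le\frac{\eta^3}{16}.$$

Chebyshev's inequality then gives $q_{i+1}\ge1-\eta/4$. By induction, $1/q_i-1\le\eta/2$ for all $i$. On $E_i$,

$$|T_i-y_j(\xi_i)|\le|T_{i-1}-\bar y|+(1/q_i-1)\le\eta,$$

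so $T_i\in[0,1]$. Off $E_i$, we have $T_i=T_{i-1}$. Hence $g_j\in[0,1]$.

In case (B), take $E_i=\{v(\xi_l)=0\text{ for all }l<i\}$, so that $q_i\ge9/10$. At most one increment is positive, and $\mathbb Ev\le2\pi/3$. Therefore

$$0\le N\pi-\tfrac{10}9N\,\mathbb Ev\le g_j\le\tfrac1{10}+\tfrac1{15}+\tfrac{10}9\cdot\tfrac23<1.$$

*The populations.* To draw a record from $P_\xi$, choose a uniform index $I\in[N]$ and set $\xi_I=\xi$. Fill the other positions with independent dummies from $\nu$. Then include each item $j$ independently with probability $g_j(\xi_1,\dots,\xi_N)$. By (2), the frequency vector is exactly $y(\xi)$.

*Leakage.* Fix $\varphi$, and let $\Phi(\xi_1,\dots,\xi_N)\in[0,1]$ be the mean of $\varphi(x)$ given the list. Put $h_i(\xi)=\mathbb E[\Phi\mid\xi_i=\xi]-\mathbb E\Phi$. The variables $h_i(\xi_i)$ are projections of $\Phi-\mathbb E\Phi$ onto mutually orthogonal subspaces, so $\sum_i\mathbb Eh_i^2\le\operatorname{Var}\Phi\le1/4$. Since

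$$P_\xi\varphi-\mathbb E\Phi=\frac1N\sum_ih_i(\xi),$$

Jensen's inequality gives $\operatorname{Var}(P_\xi\varphi)\le1/(4N)$. ∎

### 4.2 Multiple Groups

Items of different scales need different numbers of dummies. We assign them to different groups of users.

**Lemma 4.** *Suppose $y=\sum_\ell w_\ell y^\ell$, where the constants $w_\ell\ge0$ sum to at most 1 and $y^\ell$ has leakage at most $s_\ell$. Then $y$ has leakage at most $\sum_\ell w_\ell s_\ell$.*

*Proof.* Draw from the population for $y^\ell$ with probability $w_\ell$, and otherwise use the empty set. Apply the triangle inequality for standard deviations. ∎

### 4.3 Putting Things Together

**Theorem 5.** *Every $\epsilon$-LDP protocol that solves a $K$-regular task has*

$$n\ge c_K\frac{\ln(1/\delta)}{\epsilon^2\Lambda L^2},\qquad c_K=\Omega(K^{-6}).$$

*Proof.* Let $\nu$ and $(\theta^a)$ attain $\Lambda$. An answer is correct for at most one member of each conflicting pair. Since $\nu$ is balanced, no answer is correct at $\theta^a$ with probability more than $1/2$.

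Let $\ell_0=\lceil\log_2(8K^2)\rceil$. Items of scale below $\ell_0$ form one group, with weight $1-1/(2K)$. Each scale $\ell\ge\ell_0$ forms its own group, with weight $2K2^{-\ell}$. The weights sum to at most 1.

For a group of weight $w$, define $y_j=\theta^a_j/w$ on its items and $y_j=0$ elsewhere. In the first group, the values on its items lie in $[1/(16K^2),\,1-1/(2K)]$. In the other groups, they lie in $[1/(4K),\,1/2]$. All variances are at most $\Lambda/w^2$.

Put $\eta=1/(16K^2)$ and $N=\lfloor\eta^3w^2/(32\Lambda)\rfloor$. If $N\ge1$, Lemma 3 bounds the group's leakage by $4\eta^{-3/2}\sqrt\Lambda/w$. If $N=0$, this bound exceeds $1/2$ and holds trivially. So each group contributes at most $\min\{w,\ 4\eta^{-3/2}\sqrt\Lambda\}$ in Lemma 4.

There are at most $S$ nonempty groups. Only $O(\log(1/\Lambda))$ groups have $w>\sqrt\Lambda$, and the other weights sum to $O(\sqrt\Lambda)$. The total leakage is thus $O(K^3L\sqrt\Lambda)$. Lemma 2 completes the proof. ∎

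**Corollary 6 (From any protocol to one index).** *Suppose some $\epsilon$-LDP protocol solves a $K$-regular decision task with $n$ users. Then $L=O_K(\log 2n)$, and ARI solves the task with*

$$O_K\!\left(L^2\Big(1+\frac{\ln M}{\ln(1/\delta)}\Big)\right)\cdot n\tag{3}$$

*users.*

*Similarly, let $\Theta$ be compact, convex and $K$-regular, and let it be covered by $M$ closed balls of radius $\alpha/2$ in a seminorm. If some $\epsilon$-LDP protocol estimates $\theta$ within $\alpha$ using $n$ users, then ARI estimates it within $4\alpha$ using the number of users in (3), with the same $\delta$.*

*Proof.* Compare Theorems 1 and 5. The bound on $L$ follows from $n\ge c_K2^L/L^2$.

For estimation, take the cases to be the nonempty intersections of $\Theta$ with the balls, and output any point of the returned case. Each case has diameter at most $\alpha$, and two non-conflicting cases contain points within $2\alpha$ of each other. ∎

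### 4.4 Limits of Index Sampling

**Theorem 7.** *Let $\delta=1/8$. For arbitrarily large $D$, there are decision tasks of each of the following kinds that $O(\epsilon^{-2})$ users can solve under $\epsilon$-LDP.*

*(i) The task is 100-regular with $L=1$ and $\ln M=\Theta(D)$, and every index protocol needs $\Omega(\ln M)$ users.*

*(ii) The task is not regular, $M=D+1$, and every index protocol needs $\Omega(D)$ users.*

*Proof.* (i) Let $8\mid D$. Take a uniformly random binary matrix with $D/8+1$ rows and $D$ columns. Let $C$ be its row space, and let $C_0$ be the span of the first $D/8$ rows. The binary entropy satisfies $H_2(1/5)<7/8$ and $H_2(1/100)<1/8$. By union bounds, for large $D$ there is a matrix of full rank such that $C$ has distance above $D/5$ and $C_0^\perp$ has distance above $D/100$.

Each $z\in C$ defines a case, with $\theta_j=0.99$ if $z_j=1$ and $\theta_j=0.01$ otherwise. The task is to decide whether $z\in C_0$.

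By Markov's inequality, a record is within distance $D/10$ of $z$ with probability at least $0.9$. Each user can therefore decode her record and report the answer bit, and $O(\epsilon^{-2})$ reports suffice.

On the other hand, any set of at most $D/100$ coordinates is uniformly distributed, both for uniform $z\in C_0$ and for uniform $z\in C\setminus C_0$. An index protocol with at most $D/100$ users cannot distinguish these two situations.

(ii) Decide whether all frequencies are zero, or exactly one is $1/2$ and the rest are zero. Each user can report whether her set is nonempty. Now run an index protocol on the all-zero population. Some item is read with probability at most $n/D$, and raising its frequency changes nothing until it is read. Hence $n\ge3D/4$. ∎

## 5. Subset Counting for Rare Items

The query in Theorem 7(ii) is a subset count capped at one. We now show that such queries suffice for verification, even when rare items surge.

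### 5.1 Capped Subset Counting Queries

For a nonempty set $A$ of items, a user reports the bit $\min\{1,\sum_{j\in A}x_j\}$. Its mean lies in the interval

$$I_A(\theta)=\Big[\max_{j\in A}\theta_j,\ \theta(A)\Big],\qquad\text{where }\theta(A)=\sum_{j\in A}\theta_j.$$

A *verification task* gives a claimed vector $\theta\in[0,1/2]^D$ and a nonempty set of alternatives $\mathcal A\subseteq[0,1/2]^D$. The protocol must accept at $\theta$ and reject on $\mathcal A$. Let $\operatorname{gap}_A(\xi)$ be the distance between the intervals $I_A(\theta)$ and $I_A(\xi)$, and define

$$\Gamma=\max_\mu\ \inf_{\xi\in\mathcal A}\ \mathbb E_{A\sim\mu}\operatorname{gap}_A(\xi)^2,$$

where $\mu$ ranges over distributions on subsets. Assume $\Gamma>0$, and put $G=\lceil\log_2(1/\Gamma)\rceil$. Note that $\Gamma\le1/4$.

### 5.2 Privacy and Utility Analysis

**Theorem 8.** *A non-interactive $\epsilon$-LDP protocol with one capped subset query per user solves the verification task with*

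$$O\!\left(\frac{G^3\ln(1/\delta)}{\epsilon^2\Gamma}\right)$$

*users. If $\xi_j\ge\theta_j/2$ for all $\xi\in\mathcal A$ and all $j$, then every fully interactive $\epsilon$-LDP protocol needs*

$$\Omega\!\left(\frac{\ln(1/\delta)}{G^3\epsilon^2\Gamma}\right)$$

*users. The implied constants are absolute.*

*Proof of the upper bound.* We use Levin's work-investment strategy [20]. Let $\mu$ attain $\Gamma$. Summing over $\alpha\in\{2^{-1},\dots,2^{-G}\}$, we have

$$\operatorname{gap}^2\le\Gamma/4+\sum_\alpha4\alpha^2\,\mathbf 1[\operatorname{gap}>\alpha].$$

So for each alternative there is an $\alpha$ with $\mu(\operatorname{gap}>\alpha)\ge\Gamma/(6G\alpha^2)$. In particular, $\alpha^2\ge\Gamma/(6G)$.

For each $\alpha$ in that range, draw $\lceil18G\alpha^2/\Gamma\rceil$ sets from $\mu$. Give each set to $O(G/(\rho^2\alpha^2))$ fresh users. By Hoeffding's inequality and a union bound, with probability at least $0.95$ every estimated mean is accurate within its $\alpha/2$. Accept if every estimate is within $\alpha/2$ of $I_A(\theta)$.

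Under an alternative, a set with gap above its $\alpha$ is drawn with probability at least $1-e^{-3}$. The test therefore errs with probability at most $0.1$, and it uses $O(G^3/(\epsilon^2\Gamma))$ users. Take the majority of $O(\ln(1/\delta))$ independent runs. ∎

*Proof of the lower bound.* By the minimax theorem, some finitely supported distribution on $\mathcal A$ has mean squared gap at most $2\Gamma$ for every $A$. Mix it equally with the point mass at $\theta$ to obtain $\xi\sim\nu$. Each answer is then correct with probability $1/2$, and

$$\mathbb E_\nu\operatorname{gap}_A(\xi)^2\le\Gamma\qquad\text{for every }A.\tag{4}$$

By Lemma 2, it suffices to show that $\xi$ has leakage $O(G^{3/2}\sqrt\Gamma)$.

Put $\alpha_\ell=2^{-\ell-7}$ for $\ell\ge0$. Put $w_0=3/4$, and $w_\ell=32\alpha_\ell$ for $\ell\ge1$. Then $\sum_\ell w_\ell=1$ and $\alpha_\ell\le w_\ell\le96\alpha_\ell$. The *level* of $t>0$ is the least $\ell$ with $t>\alpha_\ell$, and zero has level $\infty$.

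Let $k_j$ be the level of $\theta_j$. Item $j$ *surges at level $\ell$* if $\xi_j$ has finite level $\ell\le k_j-3$. Call this event $S_{\ell j}$. It implies $\xi_j>\alpha_\ell$ and $\theta_j\le\alpha_\ell/4$.

*Step 1: Set aside the surges that dummies cannot hide.* For each $\ell$, we find an event $X_\ell$ such that

$$\nu(X_\ell)\le\frac{4\Gamma}{\alpha_\ell^2},\qquad\pi_{\ell j}:=\nu(S_{\ell j}\setminus X_\ell)\le\frac{16\Gamma\theta_j}{\alpha_\ell^3}\quad\text{for all }j.\tag{5}$$

Start with $A$ and $X_\ell$ empty. While some $j$ violates the second bound, add $j$ to $A$ and add $S_{\ell j}$ to $X_\ell$.

Suppose $\theta(A)\le\alpha_\ell/2$ after an addition. Then $\operatorname{gap}_A>\alpha_\ell/2$ on $X_\ell$, so (4) gives the first bound. The selection rule gives $\nu(X_\ell)>16\Gamma\theta(A)/\alpha_\ell^3$, so in fact $\theta(A)<\alpha_\ell/4$. Each addition raises $\theta(A)$ by at most $\alpha_\ell/4$. By induction the supposition always holds, and the process ends with (5).

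*Step 2: Decompose the frequencies.* Write $\xi_j=m_j+\sum_\ell u_{\ell j}+e_j$, where:

- $m_j=\theta_j$ if $j$ surges, and $m_j=\xi_j$ otherwise;
- $u_{\ell j}=(\xi_j-\theta_j)\,\mathbf 1[S_{\ell j}\setminus X_\ell]$;
- $e_j\ge0$ is the remainder, which comes from surges inside the events $X_\ell$.

Let $\eta=1/1536$, $c=\eta^3/32$ and $N_\ell=\lfloor c\alpha_\ell^2/(G\Gamma)\rfloor$. At most $G$ levels have $N_\ell\ge1$. By (5), the frequency spent on dummies is

$$b_j:=\sum_\ell w_\ell N_\ell\pi_{\ell j}\le1536\,c\,\theta_j\le\theta_j/4.$$

If $\theta_j>0$, the *home* of $j$ is level $k_j$ when $k_j\ge3$, and level 0 otherwise. No item surges at its home. If $\theta_j=0$, then $m_j=b_j=0$ and $j$ has no home. Define

$$y^\ell_j=\begin{cases}(m_j-b_j)/w_\ell&\text{if $\ell$ is the home of $j$},\\ N_\ell\pi_{\ell j}+u_{\ell j}/w_\ell&\text{otherwise}.\end{cases}$$

Then $\sum_\ell w_\ell y^\ell=\xi-e$.

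*Step 3: Hide each level.* Suppose $\ell$ is the home of $j$. By the assumption on alternatives, $m_j-b_j\ge\theta_j/4$. Also $\theta_j>\alpha_\ell/4$, so $y^\ell_j\ge\eta$. For an upper bound, $m_j\le1/2$ if $\ell=0$, and $m_j\le8\alpha_\ell$ otherwise. So $y^\ell_j\le2/3$. Applying (4) to $\{j\}$ gives $\operatorname{Var}y^\ell_j\le\Gamma/\alpha_\ell^2$. Thus condition (A) holds when $N_\ell\ge1$.

At any other level, $u_{\ell j}/w_\ell\le2/3$. If $\pi_{\ell j}>0$, then $\theta_j\le\alpha_\ell/4$, so (5) gives $N_\ell\pi_{\ell j}\le4c$. Thus condition (B) holds.

By Lemma 3, each level with $N_\ell\ge1$ contributes $w_\ell/(2\sqrt{N_\ell})=O(\sqrt{G\Gamma})$ in Lemma 4. The remaining levels have $y^\ell\in[0,1]^D$ and total weight $O(\sqrt{G\Gamma})$. So $\xi-e$ has leakage $O(G^{3/2}\sqrt\Gamma)$.

*Step 4: Restore the remaining surges.* For each record, draw one uniform $U\in[0,1]$. Add every item $j$ with $U<e_j/(1-\xi_j+e_j)$. The frequency vector becomes exactly $\xi$. The record changes with probability at most

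$$2\max_je_j\le2\sum_\ell w_\ell\mathbf 1[X_\ell].$$

By (5), the $L_2(\nu)$ norm of the right side is at most

$$2\sum_\ell w_\ell\min\{1,\ 2\sqrt\Gamma/\alpha_\ell\}=O(G\sqrt\Gamma).$$

The leakage grows by at most this amount. ∎

## 6. Analytical Evaluation

**Best category.** Take any $m$ categories and frequencies in $[1/K,1-1/K]^D$, and suppose the largest expected category count leads by a given margin. Each possible winner defines one convex case. For $\delta\le1/m$, Theorems 1 and 5 show that the optimal number of users is $\Theta_K(\ln(1/\delta)/(\epsilon^2\Lambda))$, however the categories overlap. ARI attains it.

**A rising category.** Suppose either all frequencies equal $1/2$, or those in one category of a given family have risen by $\alpha\le1/4$. Let $\tau^*$ be the fractional hitting number of the family.

A balanced distribution puts mass $1/2$ on the baseline. If its random category contains $j$ with probability $q_j$, then the variance at $j$ is $\Theta(\alpha^2q_j)$. Linear programming duality gives $\Lambda=\Theta(\alpha^2/\tau^*)$. Every protocol therefore needs $\Omega(\tau^*\ln(1/\delta)/(\epsilon^2\alpha^2))$ users. For the lines of a projective plane, $\tau^*=\Theta(\sqrt D)$.

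**Boolean questions without a promise.** Let $F$ be a nonconstant Boolean function on all of $\{1/4,3/4\}^D$, with block sensitivity $b$. Put mass $1/2$ on an input that attains $b$, and spread the rest evenly over its $b$ disjoint block flips. This gives $\Lambda\le1/(8b)$, so every protocol needs $\Omega(b/\epsilon^2)$ users.

The function has a decision tree of depth at most $b^3$ [19]. An index protocol can simulate this tree with $O(b^3\ln(2b)/\epsilon^2)$ users at $\delta=1/8$. So for these tasks the gap is polynomial, regardless of $M$.

**Verifying the top item.** Let $1/2\ge\theta_1>\theta_2\ge\cdots\ge\theta_D$ and $\Delta_j=\theta_1-\theta_j$. The alternatives are all vectors in $[0,1/2]^D$ in which item 1 is not the unique top item. Up to factors polylogarithmic in $H$, the optimal number of users is $H\ln(1/\delta)/\epsilon^2$, where

$$H=\frac1{\theta_1^2}+\sum_{j\ge2}h_j,\qquad h_j=\frac{\theta_j}{\theta_1\Delta_j^2}.$$

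For the upper bound, assign weights to queries as follows.

- Give $\{1\}$ weight $1/\Delta_2^2$.
- Give $\{j\}$ weight $1/\Delta_j^2$ if $j\ge2$ and $\theta_j\ge\theta_1/8$.
- Pack the other items into sets of total frequency at most $\theta_1/4$, all but one of total frequency at least $\theta_1/8$. Give each set weight $1/\theta_1^2$.

The total weight is $O(H)$. If $\xi_j\ge\xi_1$, then either $\xi_1\le\theta_1-\Delta_j/2$ or $\xi_j\ge\theta_1-\Delta_j/2$. In both situations, some query has weight times squared gap at least $1/16$. Hence $\Gamma=\Omega(1/H)$.

For the lower bound, keep only the alternatives that raise a single $\theta_j$ to $\theta_1$. These meet the condition of Theorem 8. Such an alternative has gap at most $\Delta_j$, and its gap is zero unless $j\in A$ and $\theta(A)<\theta_1$. Choosing $j$ with probability proportional to $h_j$ gives $\Gamma\le1/\sum_jh_j$. Also $\Gamma\le\theta_1^2$. So $\Gamma=\Theta(1/H)$ for this subfamily too.

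For Zipf frequencies $\theta_j=\theta_1/j$, we get $H=\Theta(\log D/\theta_1^2)$. Index protocols need $\Omega(D)$ users, by the argument of Theorem 7(ii).

## 7. Related Work

**LDP for set-valued data.** Padding-and-sampling protocols address frequent items and itemsets [6, 7], and CRIAD [1] addresses a single subset count. These works design mechanisms for particular tasks. Our results compare index and subset queries with all interactive protocols over whole classes of tasks.

**General characterizations.** Edmonds, Nikolov and Ullman [8] approximately characterize linear queries under non-interactive LDP. Nikolov and Tang [9] treat unbiased mean estimation. Feldman [11] and Chen and Rakhlin [10] treat general tasks. The upper bounds in [10] also pay a logarithm of the number of cases, and Theorem 1 is a result of that kind. Our main new step is the reduction from all functions of a record to single coordinates in Lemma 3, and to capped subset counts in Theorem 8.

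**Active testing.** Garivier and Kaufmann [13] and Chen et al. [12] give instance-wise bounds when only coordinates can be sampled. Theorem 5 shows that coordinate-level hardness persists when users read their whole records. This is similar in spirit to query-to-communication lifting [21]. Capped subset queries are group tests [22].

**Techniques.** Embedding an instance at a random position is familiar from direct-sum arguments [17]. Bounded functions with prescribed one-variable conditional means, as in (2), also arise in Border's work on reduced-form auctions [18].

## 8. Conclusion

For decision tasks whose item frequencies are known within a constant factor and bounded away from 1, one adaptively sampled index per user matches every LDP protocol up to the factor in (3). For verification with frequencies at most $1/2$ and bounded relative decreases, capped subset counting queries are near-optimal even when rare items surge.

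The lower bounds are worst-case over correlations and place no cap on set sizes. It remains open whether the factor $L^2$ is necessary, and what the right queries are for capped sets or for large $\epsilon$.
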